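# THE SAMPLE SIZE OF A BIMODALITY TEST IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bimodality tests whose level holds for every density on $\mathbb R^d$ with convex level sets. The alternative is an equal mixture of two normals with identity covariance and means at distance $c$. For every fixed $c>2$ we prove that the necessary and sufficient sample size is $e^{\Theta(d)}$. More generally, for $c_0\le c\le d^{1/4}$ with $c_0>2$ fixed, its logarithm has order $d/c^2$ up to a factor $\log^4 d$. The exponent $1/4$ cannot be increased. The lower bounds hold even when the means are known. The matching test does not need the means, but it is not computationally practical.

*ACM Computing Classification System* (1998): I.5.3, G.3.

*Key words:* Clustering, bimodality, convex contours, minimax lower bound, random convex sets.

**1. Introduction and notations.** Palejev [17] tests $n$ points in $d$ dimensions for bimodality using the between cluster sum of squares of a k-means split. The null hypothesis is $N(0,I_d)$, and the alternative, up to a rigid motion, is
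$$P_c=\tfrac12N(-ae_1,I_d)+\tfrac12N(ae_1,I_d),\qquad a=c/2 .$$
This mixture is bimodal when $c>2$. Palejev argues that a barely bimodal mixture is lost once $d>n/10$. For that null hypothesis the order is correct: at a fixed separation the required sample size is proportional to $d$, see [2].

A rejection by such a test shows only that the population is not spherical normal. The natural improvement is a test whose level holds for all unimodal populations, in the spirit of the dip test [10] on the line. Following the convex contour approach of Hartigan [9] and Polonik [18], let $\mathcal U_d$ be the class of laws having a density $f$ for which every set $\{f>\lambda\}$ is convex. Let $n^*(c,d)$ be the least sample size at which some test has size at most $1/3$ on $\mathcal U_d$ and power at least $2/3$ against every rigid image of $P_c$.

We determine how far this improvement can go. For each $c_0>2$ and all large $d$,
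$$\kappa\,\frac d{c^2}\le\log n^*(c,d)\le C(c_0)\min\Big\{d,\ \frac{d\log^4d}{c^2}\Big\},\qquad c_0\le c\le d^{1/4},\tag{1}$$
where $\kappa>0$ is absolute. Thus at a fixed separation the dimension can be of order $\log n$ and no larger, instead of order $n$. For $d^{1/4}\le c\le d/\log^2d$ we prove the lower bound $\kappa(d/c)^{2/3}$, so (1) fails for larger powers of $d$.

The work [9, 18] concerns a fixed dimension. Kolyvakis and Likas [14] propose a multivariate dip test based on random projections. Dunn et al. [7] test the smaller null hypothesis of log-concavity against $P_c$. They use the fact that projections preserve log-concavity, which is not true of convex contours. We know of no published bounds giving the growth of $n^*$ with $d$.

Section 2 proves the lower bounds with random convex sets. These are related to the polytopes of Nazarov [16], used for convexity testing in [5]. The new point is to arrange them in one increasing chain that alternates between the two clusters. Section 3 bounds the relative entropy of a convex set that looks normal to polynomials. It uses a theorem of Klartag and Putterman [12] and the score matching identity of Hyvärinen [11]. Section 4 gives a minimum distance test in the style of [6]. The use of surface area there follows an idea of [13].

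We write $x=(t,z)\in\mathbb R\times\mathbb R^m$ with $m=d-1$. The standard normal law is $\gamma$, its density in any dimension is $\phi$, and $G$ is an independent standard normal vector. The density of $P_c$ is $g(t)\phi(z)$, where $g(t)=\phi(t)e^{-a^2/2}\cosh at$. We denote volume by $|K|$, the uniform law on $K$ by $\mu_K$, the centered ball of radius $r$ by $B_r$, and relative entropy by $\mathrm{KL}$. Constants $C,\kappa$ may change from line to line and are absolute unless stated otherwise. Limits are taken as $d\to\infty$.

**2. Unimodal densities that imitate a normal mixture.**

**2.1. An exact decomposition.** Exponentially many observations detect very small errors, so we begin with an identity.

**Lemma 2.1.** *Let $C_0$ be a sufficiently large absolute constant. For $L\ge1$ put $b=C_0L$ and*
$$F(h)=\exp(-be^{-h/b}),\qquad \zeta_v(u)=-\max\Big\{\frac{5u}6,\ \frac{5u}4-\frac{5v}{12}\Big\}.$$
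*There is a measurable $w:[0,6L)\to(0,e^{2b}]$ such that, for all real $u$,*
$$\sum_{j\in\mathbb Z}\int_0^{6L}w(v)\,e^{-6Lj}F\big(\zeta_v(u-6Lj)\big)\,dv=e^{-u}.$$

Proof. Put $\sigma_v=e^{5v/(6b)}=1+O(1/C_0)$ and $q(y)=\max\{5y/6,5y/4\}$. Then
$$e^{v+y}F(\zeta_v(v+y))=e^{v-b\sigma_v}e^{\psi_v(y)},\qquad \psi_v(y)=y-b\sigma_v\big(e^{q(y)/b}-1\big).$$
The function $\psi_v$ is concave and vanishes at $0$. Its one-sided slopes there are $1-5\sigma_v/6$ and $1-5\sigma_v/4$. Hence $\psi_v(y)\le-|y|/7$.

Let $\mathcal L=(\frac16-\partial)(\frac14+\partial)$. In the sense of distributions,
$$\mathcal Le^{\psi_v}=\tfrac5{12}\sigma_v\delta_0+\rho_v,\qquad \rho_v=-\big[\psi_v''+(\psi_v'-\tfrac16)(\psi_v'+\tfrac14)\big]e^{\psi_v}\quad(y\ne0).$$
On each half-line, one of the two factors in the product equals $q'(y)(1-\sigma_ve^{q(y)/b})$. Also $|\psi_v''|\le Cb^{-1}e^{2|y|/b}$. Since $b\ge C_0$, we obtain $|\rho_v(y)|\le(C/C_0)e^{-|y|/8}$.

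Extend $\sigma_v,\psi_v,\rho_v$ to be $6L$-periodic in $v$. By the contraction principle, the equation
$$\tfrac5{12}\sigma_u\,\omega(u)+\int_{\mathbb R}\omega(v)\rho_v(u-v)\,dv=\tfrac1{24}$$
has a periodic solution $\omega=\frac1{10}+O(1/C_0)$. The bounded continuous function $\Pi(u)=\int\omega(v)e^{\psi_v(u-v)}dv$ then satisfies $\mathcal L(\Pi-1)=0$. The kernel of $\mathcal L$ contains no nonzero bounded function, so $\Pi=1$. Take $w(v)=\omega(v)e^{b\sigma_v-v}$. □

**2.2. A random chain of convex sets.**

**Lemma 2.2.** *Let $1\le L=o(d/\log d)$. Let $V_0,V_1$ be $C^1$ and piecewise $C^2$ on a compact interval $I$, with*
$$|V_0-V_1|\le L,\qquad (V_i')^2\le\tfrac34mV_i''.\tag{2}$$
*Let $P$ have density $p$ proportional to $(e^{-V_0(t)}+e^{-V_1(t)})\phi(z)$ on $I\times\mathbb R^m$. Then there is a random $Q\in\mathcal U_d$ such that the total variation distance between $\mathbb EQ^n$ and $P^n$ tends to $0$, uniformly in $n\le e^{\kappa d/L}$.*

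Proof. *Step 1: the chain.* Write $r=|z|$ and $U_j=r^2/2+V_{j\bmod2}(t)$. After adding a common constant to $V_0,V_1$, we have $p=e^{-U_0}+e^{-U_1}$. Order the pairs $\alpha=(j,v)\in\mathbb Z\times[0,6L)$ lexicographically. Give them the measure $\nu$ with density $w(v)e^{-3Lj}$, and put
$$h_\alpha(t,r)=\zeta_v(U_j-3Lj).$$
The function $\zeta_v(u)$ is decreasing in $u$, nondecreasing in $v$, and at most $\zeta_0(u-2L)$. Since $U_{j+1}\le U_j+L$, it follows that $h_\alpha$ is nondecreasing in $\alpha$.

Lemma 2.1, applied to even and odd $j$ separately, gives
$$p=\int F(h_\alpha)\,d\nu(\alpha).\tag{3}$$
If $h_\alpha\ge h$, then $3Lj\ge U_j+6h/5$. Summing a geometric series gives, at every point,
$$\nu\{\alpha:h_\alpha\ge h\}\le e^{3b-6h/5}\,p.\tag{4}$$

*Step 2: the sets.* Let $\tau(y)$ be the normalized measure of the cap $\{\theta\in S^{m-1}:\theta_1>y\}$. The density of $\theta_1$ is proportional to $(1-y^2)^{(m-3)/2}$ and is log-concave. Hence $-\tau'/\tau$ is increasing, and
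$$(m-3)y\le-\tau'(y)/\tau(y)\le Cmy\qquad(m^{-1/2}\le y\le1/4).$$
The upper bound follows by integrating the density over $[y,y+1/(my)]$.

For a small absolute $\kappa_0$, set
$$y_0=\sqrt{\kappa_0/b},\quad y_1=\tfrac43y_0,\quad \Lambda_0=d/1000,\quad M=\Lambda_0/\tau(y_0),\quad \Lambda_1=M\tau(y_1).$$
Since $L=o(d/\log d)$, we have $\Lambda_1\le\varepsilon:=e^{-\kappa_1d/L}$ for a small absolute $\kappa_1$.

The map $y\mapsto b\log\big(b/(M\tau(y))\big)$ is convex and increasing from $[y_0,y_1]$ onto an interval $[h_-,h_+]$. Let $Y$ be its inverse, extended to $\mathbb R$ by its tangents at the endpoints. Then $Y$ is concave, and for small enough $\kappa_0$,
$$Y'\ge\frac1{Cbmy_1}\ge\frac{5y_1}m.\tag{5}$$

Put $r_0=\sqrt m/2$ and $R_\alpha(t,r)=rY(h_\alpha(t,r))$. The Hessian of $rU_j$ in $(t,r)$ is
$$\begin{pmatrix}rV_i''&V_i'\\V_i'&3r\end{pmatrix},\qquad i=j\bmod 2,$$
which by (2) is positive semidefinite for $r\ge r_0$. The function $Y\circ\zeta_v$ is an infimum of decreasing affine functions. Therefore $R_\alpha$ is concave on $I\times[r_0,\infty)$. Consequently
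$$\widetilde R_\alpha(t,r)=\sup\{R_\alpha(t,r'):r'\ge\max(r,r_0)\}$$
is concave on $I\times[0,\infty)$ and nonincreasing in $r$.

Let $\Theta$ be a uniform Poisson process on $S^{m-1}$ of total intensity $M$. The sets
$$K_\alpha=\big\{(t,z):t\in I,\ h_\alpha\ge h_-,\ \langle\theta,z\rangle\le\widetilde R_\alpha(t,|z|)\text{ for all }\theta\in\Theta\big\}$$
are convex and increase with $\alpha$. Thus $f=\int1_{K_\alpha}\,d\nu(\alpha)$ has convex level sets. It is positive on $I\times\mathbb R^m$, and it is integrable by (4). Put $Z=\int f$ and $W=f/p$, and let $Q$ have density $f/Z$.

*Step 3: one observation.* Fix $x$ with $r\ge r_0$. There are three cases.

- If $h_-\le h_\alpha\le h_+$, then (5) gives $\partial_rR_\alpha\le y_1-\frac56r^2\cdot5y_1/m<0$. Hence $\widetilde R_\alpha=R_\alpha$ and $\mathbb P(x\in K_\alpha)=e^{-M\tau(Y(h_\alpha))}=F(h_\alpha)$.
- If $h_\alpha>h_+$, then $\mathbb P(x\in K_\alpha)$ and $F(h_\alpha)$ both lie in $[e^{-\Lambda_1},1]$.
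- If $h_\alpha<h_-$, then $x\notin K_\alpha$.

To bound the part of (3) lost in the last case, let $\xi$ have distribution function $F$. The variable $E=be^{-\xi/b}$ is standard exponential, and $e^{-6\xi/5}=(E/b)^{6b/5}\le e^{E/2}$. By (4), the lost part is at most
$$p\,e^{3b}\,\mathbb E[e^{E/2};E>\Lambda_0]=2p\,e^{3b-\Lambda_0/2}.$$
Therefore
$$|\mathbb EW(x)-1|\le C\varepsilon\qquad(r\ge r_0).\tag{6}$$
Inequality (4) also gives $W\le e^{3b+\Lambda_0/2}$ everywhere. Since $P(r<r_0)\le e^{-m/4}$, the region $r<r_0$ always contributes at most $\varepsilon$ to $Z$.

*Step 4: $n$ observations.* Let $P_*$ be $P$ conditioned on $r\ge r_0$, and fix $\mathbf x=(x_1,\dots,x_n)$ in this region. Write $\mathbb E_{\mathbf x}$ for expectation after reweighting the law of $\Theta$ by $\prod_iW(x_i)$ and normalizing. Each $W(x_i)$ decreases when points are added to $\Theta$, so these variables are positively associated by the Harris inequality [15]. With Jensen's inequality, this gives
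$$\frac{d\,\mathbb EQ^n}{dP^n}(\mathbf x)=\mathbb E\Big[Z^{-n}\prod_iW(x_i)\Big]\ge(1-C\varepsilon)^n(\mathbb E_{\mathbf x}Z)^{-n}.\tag{7}$$

For $r\ge r_0$, the value $W(x)$ depends only on the points of $\Theta$ in the cap $\mathcal C_x=\{\theta:\langle\theta,z\rangle>y_0r\}$. Let $W'(x)\ge W(x)$ be its value after all points in $\bigcup_i\mathcal C_{x_i}$ are deleted. It is independent of the deleted points. It equals $W(x)$ if none of them lies in $\mathcal C_x$. Writing $\Lambda(x,x')$ for the intensity of $\mathcal C_x\cap\mathcal C_{x'}$, we get
$$\mathbb E_{\mathbf x}W(x)\le\mathbb EW'(x)\le\mathbb EW(x)\prod_ie^{\Lambda(x,x_i)}.$$

Always $\Lambda(x,x')\le\Lambda_0$. If the directions of $z,z'$ have inner product at most $1/8$, their sum has length at most $3/2$, and then $\Lambda(x,x')\le\Lambda_1$. Thus
$$\int e^{\Lambda(x,x')}dP_*(x')\le e^{\Lambda_1}+e^{\Lambda_0-m/128}\le e^{C\varepsilon}.$$
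By Step 3, the average of $\mathbb E_{\mathbf x}Z$ under $P_*^n$ is at most $e^{Cn\varepsilon}$. Now (7) and Jensen's inequality give $\mathrm{KL}(P_*^n\,\|\,\mathbb EQ^n)\le Cn^2\varepsilon$. The total variation distance between $P_*^n$ and $P^n$ is at most $n\varepsilon$. Pinsker's inequality completes the proof, with $\kappa=\kappa_1/3$. □

**2.3. The lower bound.**

**Theorem 2.3.** *There is an absolute $\kappa>0$ with the following property. Suppose that either*

(i) *$2<c\le d^{1/4}$ and $\log n\le\kappa d/c^2$, or*

(ii) *$d^{1/4}\le c\le d/\log^2d$ and $\log n\le\kappa(d/c)^{2/3}$.*

*Then the power of any test against $P_c$ exceeds its size on $\mathcal U_d$ by at most $o(1)$.*

Proof. The rejection probability under $\mathbb EQ^n$ is at most the size. It therefore suffices to apply Lemma 2.2 to a law $P$ within total variation distance $o(1/n)$ of $P_c$.

(i) Let $q$ be the odd function with $q'(t)=\min\{a,(a-(|t|-2)/8)_+\}$, so that $|q|\le2a+4a^2$. Define
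$$V_i=-\log g+\log(2\cosh q)+(-1)^iq.$$
Then $e^{-V_0}+e^{-V_1}=g$ and $|V_0-V_1|\le3c^2$. For $|t|<2$ we have $V_i''=1$. For $|t|>2$,
$$V_i''\ge1-a^2\operatorname{sech}^2(2a)-2|q''|\ge\tfrac12.$$
Also $|V_i'|\le|t|+3a$. Hence (2) holds on $I=[-\sqrt m/2,\sqrt m/2]$ with $L=3c^2$. Finally, $P_c(t\notin I)\le e^{-d/10}$.

(ii) Put $s=(d/c)^{1/3}\le c$ and $m'=3m/4$. Let $V(t)=t^2/2$ for $|t|\le s$, and
$$V(t)=\frac{s^2}2-m'\log\Big(1-\frac{s(|t|-s)}{m'}\Big)\qquad(s<|t|\le c+s).$$
Since $sc=o(d)$, this is well defined, with $0\le V\le3sc$ and $(V')^2\le m'V''$. Take $V_i(t)=V(t+(-1)^ia)$ on $I=[-a-s,a+s]$, and $L=3sc=3d/s^2=o(d/\log d)$. For $|t|>s$ we have $V(t)\ge s^2/2+s(|t|-s)$. The resulting $P$ is therefore within $Ce^{-s^2/2}$ of $P_c$. □

**3. Convex sets that look normal to polynomials.** In this section $k$ is an integer, and
$$\sqrt d\log^2d\le k\le d,\qquad \eta=d^{-5k},\qquad R^2=d+\sqrt d\log d.$$
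Call a law $\mu$ *$M$-dominated* if
$$\mu(\pi>0)\le M\big(\gamma(\pi>0)+\eta\big)$$
for every polynomial $\pi$ of degree at most $2k$. For $X\sim\mu$, let $\mu_s$ be the law of $e^{-s}X+\sqrt{1-e^{-2s}}\,G$, and let $T_s$ be the corresponding Ornstein–Uhlenbeck operator. Conditioning on $G$ shows that $\mu_s$ is $M$-dominated whenever $\mu$ is. Log-concavity also passes to $\mu_s$.

We use three known results about a law $\mu$ with log-concave density $f$.

- **(A)** For nonzero $u\in L^2(\mu)$, the function $N(s)=\mathbb E\big(\mathbb E[u(X)\mid X+\sqrt s\,G]\big)^2$ is log-convex on $[0,\infty)$, see [12].
- **(B)** For a polynomial of degree at most $\ell$, $\|\pi\|_{L^2(\mu)}\le(C\ell)^\ell\|\pi\|_{L^1(\mu)}$, see [4].
- **(C)** $\operatorname{Var}\log f(X)\le d$, see [8].

We also use the classical fact that a convex body of inradius $r$ lies in a slab of width $(d+1)r$. The semigroup identities and the Brascamp–Lieb inequality used below can be found in [1].

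**Lemma 3.1.** *Let $\mu=h\gamma$ be log-concave with $h\le e^k$, and put $\delta=63(\log k)/k$. For every smooth $F$ with $F,\nabla F\in L^2(\mu)$ there is a polynomial $\pi$ of degree at most $k$ with*
$$\mathbb E_\mu(F-\pi)^2\le2\delta\,\mathbb E_\mu\big(F^2+|\nabla F|^2\big).$$

Proof. Let $u$ be a unit vector of $L^2(\mu)$ orthogonal to these polynomials. Then $uh$ has no Hermite components of degree at most $k$, and $\|uh\|_{L^2(\gamma)}^2\le e^k$.

With norms taken under $\gamma$, the operator $T_s$ is a contraction from $L^2$ to $L^4$ when $e^{-2s}\le1/3$, see [1]. Borell's reverse inequality [3] gives $\|T_sh\|_{-2}\ge\|h\|_{1/2}$ when $e^{-2s}\le1/6$. Here $\|h\|_{1/2}\ge e^{-k}$. Taking $e^{-s}=1/8$, we obtain
$$N(63)=\int\frac{(T_s(uh))^2}{T_sh}\,d\gamma\le\|T_s(uh)\|_4^2\,\|1/T_sh\|_2\le\Big(\frac3{64}\Big)^ke^{2k}\le e^{-k}.$$
Since $N(0)=1$, (A) gives $N(\delta)\le1/k\le\delta$.

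Let $X'=X+\sqrt\delta\,G$. Given $X'$, the law of $X$ is $\delta^{-1}$-strongly log-concave. By the Brascamp–Lieb inequality, $\mathbb E\operatorname{Var}(F(X)\mid X')\le\delta\,\mathbb E_\mu|\nabla F|^2$. Splitting $F(X)$ into its conditional expectation and the remainder gives
$$|\mathbb E_\mu uF|\le\sqrt\delta\,\big(\|F\|_{L^2(\mu)}+\|\nabla F\|_{L^2(\mu)}\big).$$
Take the supremum over $u$. □

**Lemma 3.2.** *Let $K\subset B_R$ be a convex body. Suppose that $\mu=\mu_K$ is $d^4$-dominated and $\mu\le e^k\gamma$. Then $\mathrm{KL}(\mu\|\gamma)\le C(d/k)\log^3d$ for large $d$.*

Proof. *Step 1: a consequence of domination.* Let $\Psi$ be a polynomial of degree at most $2k$ with $\int e^\Psi d\gamma\le1$. We claim that
$$\mathbb E_\mu\Psi\le A:=10\log d.\tag{8}$$
We may assume $\mathbb E_\mu\Psi\ge0$, so that $\|\Psi\|_{L^1(\mu)}\le2\mathbb E_\mu\Psi_+$. Domination gives $\mu(\Psi>y)\le d^4(e^{-y}+\eta)$. Split at $y=\log(1/\eta)$ and use the Cauchy–Schwarz inequality:
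$$\mathbb E_\mu\Psi_+\le\log(2d^4)+1+\sqrt{2d^4\eta}\,\|\Psi\|_{L^2(\mu)}.$$
By (B), the last term is at most $\frac12\mathbb E_\mu\Psi_+$. This proves (8).

*Step 2: decay under smoothing.* Put $D(s)=\mathrm{KL}(\mu_s\|\gamma)$, $v_s=\nabla\log(d\mu_s/d\gamma)$ and $J(s)=\mathbb E_{\mu_s}|v_s|^2$. Then
$$D'=-J,\qquad J'=-2J-2\,\mathbb E_{\mu_s}\|\nabla v_s\|_{HS}^2 .$$
Let $\pi_s$ be the coordinatewise projection of $v_s$ in $L^2(\mu_s)$ onto the polynomials of degree at most $k$. Lemma 3.1 applies to $\mu_s$ and gives $\mathbb E_{\mu_s}|\pi_s|^2\ge J+\delta J'$.

For $0<s_1<s_2$ define a polynomial of degree at most $2k$ by
$$\Psi=\int_{s_1}^{s_2}T_s\big(2\langle x,\pi_s\rangle-2\operatorname{div}\pi_s-|\pi_s|^2\big)\,ds .$$
Let $\nu$ be any compactly supported law with bounded density. Integration by parts gives
$$\mathbb E_\nu\Psi=\int_{s_1}^{s_2}\mathbb E_{\nu_s}\Big[2\Big\langle\pi_s,\nabla\log\frac{d\nu_s}{d\gamma}\Big\rangle-|\pi_s|^2\Big]ds\le\mathrm{KL}(\nu\|\gamma).$$
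The inequality follows by completing the square and using $D'=-J$ for $\nu$. Taking $\nu$ proportional to $e^\Psi\gamma$ on larger and larger balls shows that $\int e^\Psi d\gamma\le1$.

Taking $\nu=\mu$ gives $\mathbb E_\mu\Psi\ge D(s_1)-D(s_2)-\delta J(s_1)$. Apply (8) and let $s_2\to\infty$. We obtain $D+\delta D'\le A$ on $(0,\infty)$.

Put $s_0=\delta\log k$. Since $D(0)\le k$ and $J$ is decreasing,
$$D(s_0)\le A+1,\qquad J(2s_0)\le(A+1)/s_0.\tag{9}$$

*Step 3: removing the smoothing.* Let $f_t$, $H(t)$ and $\mathcal I(t)$ be the density, differential entropy and Fisher information of $X+\sqrt t\,G$. Then
$$H'=\mathcal I/2,\qquad \mathcal I=\mathbb E\operatorname{tr}(-\nabla^2\log f_t),\qquad \mathcal I'=-\mathbb E\|\nabla^2\log f_t\|_{HS}^2.$$
The eigenvalues of $-\nabla^2\log f_t$ lie in $[0,1/t]$, so $t\mathcal I(t)$ is nondecreasing.

At $t_0=e^{4s_0}-1\le5s_0$, the law of $X+\sqrt{t_0}\,G$ is a dilation of $\mu_{2s_0}$. Hence $\mathcal I(t_0)\le2J(2s_0)+4d$. With $t_1=d^{-20}$, (9) yields
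$$H(t_0)-H(t_1)\le\tfrac12t_0\mathcal I(t_0)\log(t_0/t_1)\le C(A+s_0d)\log d.$$

By domination, every slab containing $K$ has width at least $1/(2d^4)$. So $K$ contains a ball of radius $d^{-6}$, with center $x_0$ say. Let $\|\cdot\|$ be the gauge of $K-x_0$. Then $\mathbb E\|X+\sqrt{t_1}\,G-x_0\|\le1+1/d$. Entropy is at most cross-entropy with the density $d^de^{-d\|x-x_0\|}/(d!\,|K|)$, so
$$H(t_1)\le\log|K|+\log(d!\,e^d/d^d)+1\le\log|K|+\log d.$$
Finally, expressing $D$ through entropy and second moment gives
$$D(0)\le D(2s_0)+H(t_0)-\log|K|+2s_0d\le C(d/k)\log^3d.\qquad\square$$

**Theorem 3.3.** *If $K\subset B_R$ is a convex body and $\mu_K$ is $d^3$-dominated, then $\mathrm{KL}(\mu_K\|\gamma)\le C(d/k)\log^3d$ for large $d$.*

Proof. Under any $d^4$-dominated law, $\big||x|^2-d\big|\le\sqrt d\log d$ with probability at least $1-1/d$. Let $K'\subset B_R$ be any convex body whose uniform law is $d^4$-dominated. Then the supremum and the $\mu_{K'}$-mean of $\log(d\mu_{K'}/d\gamma)$ both equal
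$$\tfrac d2\log(2\pi e)-\log|K'|+o(k).\tag{10}$$

Let $\mu=\mu_K$ and $D(s)=\mathrm{KL}(\mu_s\|\gamma)$. Suppose that $D(s)=k/2$ for some $s\ge0$. Let $f$ and $H$ be the density and entropy of $\mu_s$. The second moment of $\mu_s$ is $d+o(k)$, so
$$\tfrac d2\log(2\pi e)-H=k/2+o(k).$$
By (C), there is $\lambda$ with $\log\lambda=-H+O(\sqrt d)$ and
$$\mu_s\big(\{\lambda\le f\le e\lambda\}\cap B_R\big)\ge1/(6\sqrt d).$$
The convex set $K'=\{f\ge\lambda\}\cap B_R$ then satisfies $1/(17\sqrt d)\le\lambda|K'|\le1$. Thus $\mu_{K'}\le17\sqrt d\,\mu_s$ is $d^4$-dominated, and (10) equals $k/2+o(k)$. Lemma 3.2 now gives $k/3\le C(d/k)\log^3d$, which contradicts $k\ge\sqrt d\log^2d$.

The function $D$ is continuous and tends to zero, so $D(0)<k/2$. By (10), $\mu\le e^k\gamma$, and Lemma 3.2 applies to $K$. □

**4. A matching test and the critical sample size.**

**4.1. Separation by polynomial inequalities.** Let $\mathcal A_\ell$ consist of the sets defined by at most three polynomial inequalities of degree at most $\ell$. Write
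$$\Delta_\ell(Q,P)=\sup_{A\in\mathcal A_\ell}|Q(A)-P(A)|.$$

**Lemma 4.1.** *Let $\log^2d\le c\le d^{1/4}$ and $k=\lceil C_1(d/c^2)\log^3d\rceil$, where $C_1$ is a large absolute constant. For large $d$, every $Q\in\mathcal U_d$ satisfies $\Delta_{2k}(Q,P_c)>d^{-5k}$.*

Proof. This $k$ lies in the range of Section 3, whose notation we keep. Suppose that $Q$, with density $f$, has $\Delta_{2k}(Q,P_c)\le\eta$. Let $\phi_\pm$ be the densities of the two components, and put
$$E_\pm=\{|t\mp a|\le a/2,\ |x\mp ae_1|\le R\},\qquad K^\pm_\lambda=\{f>\lambda\}\cap E_\pm.$$
On $E_\pm$ the density of $P_c$ is $(\frac12+o(1))\phi_\pm$, and $Q(E_\pm)=\frac12+o(1)$.

Call $\lambda$ *heavy* if $\lambda|K^\pm_\lambda|\ge d^{-3}$. In that case the uniform law on $K_\lambda^\pm$ is at most $d^3Q|_{E_\pm}$, so after centering at $\pm ae_1$ it is $d^3$-dominated. By Theorem 3.3, its relative entropy with respect to $\phi_\pm$ is at most $\beta:=Cc^2/C_1$.

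In the representation $f1_{E_\pm}=\int_0^\infty1_{K^\pm_\lambda}d\lambda$, the other levels carry mass $o(1)$. Those in $[e^{-d^2},e^{d^2}]$ contribute at most $2/d$. Lower levels contribute at most $e^{-d^2}|B_R|$. Higher levels are supported on a convex set of volume at most $e^{-d^2}$. That set lies in a slab of width $1/d$, whose $Q$-measure is $o(1)$.

Let $f_\pm\le f$ be the contribution of the heavy levels. Its mass is $\frac12+o(1)$. Convexity of relative entropy gives $\int f_\pm\log_+(f_\pm/\phi_\pm)\le\beta+1$. Hence $f_\pm$ has mass at least $0.48-o(1)$ on
$$\Gamma_\pm=\{\phi_\pm/100\le f_\pm\le e^{100(\beta+1)}\phi_\pm\}.$$

For $0\le i<d$, let $w_i^\pm$ be the mass of $f_\pm$ on the part of $\Gamma_\pm$ where $i\le|x\mp ae_1|^2/2<i+1$. Both $w_i^+$ and $w_i^-$ are at most
$$(\tfrac12+o(1))\,\gamma(i\le|x|^2/2<i+1)+\eta.$$
Thus $\sum_i\min(w_i^+,w_i^-)\ge0.96-0.5-o(1)$, and for some $i$ both masses exceed $1/(3d)$.

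Put $\lambda=(2\pi)^{-d/2}e^{-i}/300$. On the two sets just selected, $\lambda<f_\pm\le300\lambda e^{100(\beta+1)}$. Therefore
$$\lambda|K_\lambda^\pm|\ge e^{-100(\beta+1)}/(900d).$$
By convexity, the set $\frac12(K_\lambda^++K_\lambda^-)$ lies in $\{f>\lambda,\ |t|\le a/2\}$. The Brunn–Minkowski inequality gives
$$e^{-100(\beta+1)}/(900d)\le Q(|t|\le a/2)\le e^{-c^2/32}+\eta\le2e^{-c^2/32}.$$
This is false for large $C_1$, because $c^2\ge\log^4d$. □

For bounded separation the logarithms must be removed, and we use a different argument.

**Lemma 4.2.** *For each $c_0>2$ there is an integer $C_2$ with the following property. For large $d$ and $c_0\le c\le d^{1/4}$, every $Q\in\mathcal U_d$ satisfies $\Delta_{C_2d}(Q,P_c)>e^{-C_2d}$.*

Proof. Suppose that $Q$, with density $f$, violates the conclusion. Put $\eta=e^{-C_2d}$ and
$$B=B_{2\sqrt d},\qquad K_\lambda=\{f>\lambda\}\cap B,\qquad r=\sqrt d/10,\qquad \lambda_0=(2\pi)^{-d/2}e^{-d/20}.$$
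We fix a small $\epsilon$ depending on $c_0$, and choose $C_2$ afterwards.

We use twice the following consequence of Taylor's formula. A real function $\int e^{i\langle\xi,x\rangle}u(\xi)\,d\xi$ differs on $B$ from a polynomial of degree less than $\ell$ by at most
$$\frac1{\ell!}\int\big(2\sqrt d\,|\xi|\big)^\ell|u(\xi)|\,d\xi.\tag{11}$$

*Step 1: high levels have little mass.* On $B_{3r}$ the density of $P_c$ exceeds $2\lambda_0$, and $\lambda_0|B_r|>\eta$. So every ball of radius $r$ in $B_{3r}$ meets $K_{\lambda_0}$. The support function of $K_{\lambda_0}$ is therefore at least $r$, and $K_{\lambda_0}$ contains the interior of $B_r$.

Let $F$ be the convolution of the indicator of $1.1K_{\lambda_0}$ with the law of $G/200$. Then $F\ge3/4$ on $K_{\lambda_0}$. For $F$, the bound (11) is at most $e^{Cd}\big(400\sqrt{d(d+\ell)}\big)^\ell/\ell!$. This is below $1/4$ when $\ell=C_2d$.

With $\pi$ the resulting polynomial, $A=B\cap\{\pi>1/2\}$ contains $K_{\lambda_0}$, and
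$$|A|\le4\int F\le4(1.1)^d/\lambda_0\le4(2\pi)^{d/2}e^{0.15d}.$$
Outside $\{|z|^2<d/2\}$, which has $P_c$-measure $o(1)$, the density of $P_c$ is at most $(2\pi)^{-d/2}e^{-d/4}$. Thus $P_c(A)=o(1)$, and $Q(K_{\lambda_0})=o(1)$.

*Step 2: approximation of the other levels.* For $\lambda\le\lambda_0$, the set $K=K_\lambda$ has surface area at most $d|K|/r$. Hence, for $\omega>0$,
$$\mathbb E\int\big(1_K(x+G/\omega)-1_K(x)\big)^2dx\le10\sqrt d\,|K|/\omega.$$
Let $\psi$ be the part of $1_K$ with Fourier frequencies in $B_\omega$. Plancherel's identity gives $\int(1_K-\psi)^2\le20\sqrt d\,|K|/\omega$.

Take $\omega=1280\sqrt d/\epsilon^2$. For $\psi$, the bound (11) is at most $|B||B_\omega|(2\sqrt d\,\omega)^\ell/\ell!$. This is again below $1/4$ when $\ell=C_2d$. Thresholding the polynomial gives a set $A_\lambda=B\cap\{\pi_\lambda>1/2\}$ with
$$|A_\lambda\triangle K_\lambda|\le16\int(1_K-\psi)^2\le\epsilon^2|K_\lambda|/4.$$

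*Step 3: an upper bound for $f$.* Put $\bar g=\max g$, $\bar p=\bar g\,\phi(z)$ and $N_\lambda=\{(1+\epsilon)\bar p\le\lambda\}$. Since $A_\lambda\cap N_\lambda\in\mathcal A_{C_2d}$,
$$\lambda|K_\lambda\cap A_\lambda\cap N_\lambda|\le Q(A_\lambda\cap N_\lambda)\le\frac{\lambda}{1+\epsilon}|A_\lambda\cap N_\lambda|+\eta.$$
By Step 2, $|K_\lambda\cap N_\lambda|\le\epsilon|K_\lambda|+2\eta/(\epsilon\lambda)$.

Integrate this over $e^{-d}/|B|\le\lambda\le\lambda_0$, a range of logarithmic length $O(d)$. The lower levels, the higher levels and the complement of $B$ contribute $o(1)$. We obtain
$$\int\big(f-(1+\epsilon)\bar p\big)_+\le\epsilon+o(1).\tag{12}$$

*Step 4: the dip.* Let $\pm a_*$ be the modes of $g$, and put $\rho=\epsilon^{1/3}$. Since $|g''|\le1$, each slab $|t\mp a_*|\le\rho$ has $Q$-measure at least $2\rho\bar g-C\rho^3$ for large $d$. Together with (12), this bounds the integral of $(\bar p-f)_+$ over each slab by $C\rho^3$.

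Convexity of the level sets gives $f(t,z)\ge\min_\pm f(t\pm a_*,z)$. Consequently
$$2\rho\bar g-C\rho^3\le Q(|t|\le\rho)\le2\rho g(0)+C\rho^3.$$
The difference $\bar g-g(0)$ is positive and continuous for $c>2$, with a positive limit at infinity. It is thus bounded below for $c\ge c_0$, and a small $\rho$ gives a contradiction. □

**4.2. The test.**

**Theorem 4.3.** *There is an absolute $\kappa>0$, and for each $c_0>2$ a constant $C(c_0)$, such that for all large $d$ and $c_0\le c\le d^{1/4}$,*
$$\kappa\,\frac d{c^2}\le\log n^*(c,d)\le C(c_0)\min\Big\{d,\ \frac{d\log^4d}{c^2}\Big\}.$$
*In particular, $n^*(c,d)=e^{\Theta(d)}$ for every fixed $c>2$.*

Proof. The lower bound is Theorem 2.3(i).

For the upper bound, take the degree $\ell$ and the tolerance $\eta$ from Lemma 4.1 if $c\ge\log^2d$, and from Lemma 4.2 otherwise. Let $\widehat Q_n$ be the empirical law. Reject unimodality when
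$$\Delta_\ell(\widehat Q_n,P)<\eta/2\quad\text{for some rigid image $P$ of $P_c$.}$$

The class $\mathcal A_\ell$ has Vapnik–Chervonenkis dimension at most $C\binom{d+\ell}{\ell}$. So for every sampling law $Q$,
$$\mathbb E\,\Delta_\ell(\widehat Q_n,Q)\le C\Big(\binom{d+\ell}{\ell}\Big/n\Big)^{1/2},$$
see [6]. If $n\ge C\eta^{-2}\binom{d+\ell}{\ell}$, then $\Delta_\ell(\widehat Q_n,Q)<\eta/2$ with probability at least $2/3$.

On this event the test rejects whenever $Q$ is a rigid image of $P_c$. It does not reject when $Q\in\mathcal U_d$, by the chosen lemma and the invariance of $\mathcal U_d$ and $\mathcal A_\ell$ under rigid motions. Finally, $\binom{d+\ell}{\ell}\le\min\{2^{d+\ell},(d+1)^\ell\}$, which gives the stated sample size. □

**5. Concluding remarks.** Theorem 2.3 applies to every statistic and every calibration. In particular, no choice of cutoff for the k-means statistic of [17] gives a useful test of unimodality at fixed separation when $\log n=o(d)$. The lower bound also holds for every larger null hypothesis, such as densities with star-shaped or connected level sets. The upper bounds use convexity.

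We have not determined whether any part of the factor $\log^4d$ is needed for growing $c$, nor how $n^*$ behaves as $c\downarrow2$. For $d^{1/4}<c\le d/\log^2d$ we have proved only a lower bound, and we do not know whether $(d/c)^{2/3}$ is the right order there.
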